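\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,left=2.8cm,right=2.8cm,top=2.5cm,bottom=2.2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LN}{\mathcal{L}_N}
\newcommand{\Pj}{\mathcal{P}}
\newcommand{\dw}{\,\mathrm{d}\omega_d}

\begin{document}
\title{Bypassing Sobolev bounds: An elementary proof of the effective maximum principle for the Allen--Cahn equation on spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the effective maximum principle and the $L^\infty$ stability of the spectral method of Wu and Yuan for the Allen--Cahn equation on spheres, in which the quadrature rule need only satisfy a Marcinkiewicz--Zygmund inequality. The original argument passes through a uniform Sobolev bound on the numerical solutions. We replace this step by maximizing their weighted $L^2$ tails over the time level and the degree. One step of the scheme then bounds the maximum, and the time stepping size cancels. The tools are the addition theorem, the Cauchy--Schwarz inequality, and the sign of the Laplacian at an extremum. The theorems are recovered at full strength, with explicit dependence on the diffusion coefficient. A few more lines give energy stability without quadrature exactness and halve the smoothness required of the initial condition.
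\end{abstract}

\noindent\textbf{Keywords:} effective maximum principle, Allen--Cahn equation, hyperinterpolation, Marcinkiewicz--Zygmund inequality, de la Vall\'ee Poussin mean

\section{Introduction}

A spectral discretization of a parabolic equation usually loses the maximum principle, since truncating an orthogonal expansion creates overshoots. One can still hope that the overshoots remain small for all time. This paper studies that question for the Allen--Cahn equation
\begin{equation}\label{equ:AC}
u_t=\nu^2\Delta u-f(u),\qquad u(0,\cdot)=u_0,
\end{equation}
on the unit sphere $\Sp\subset\mathbb{R}^d$, $d\geq3$. Here $\nu>0$, $\Delta$ is the Laplace--Beltrami operator, and $f(u)=u^3-u$ is the derivative of $F(u)=\frac14(u^2-1)^2$.

Tang and Yang \cite{TY} showed that an implicit-explicit finite difference scheme for the Allen--Cahn equation preserves the bound $|u|\leq1$ for time stepping sizes $\tau\leq1/2$. For Fourier methods on tori, Li \cite{Li} introduced \emph{effective maximum principles}, in which this bound holds up to a controlled discretization error. Wu and Yuan \cite{WY} carried the principle over to spheres, using the hyperinterpolation operator of Sloan \cite{Sloan} in the exactness-free form of An and Wu \cite{AW}. The overshoot that is unavoidable for bandlimited reproducing operators was recently quantified in \cite{Wu}. Our subject is the main result of \cite{WY}, namely its Theorems 3.1--3.3. We are not aware of a proof different from the one given there.

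\subsection{Motivations}

\noindent\textbf{Motivation I: Fewer tools.} The difficulty is to show that hyperinterpolating the nonlinear term commits a small error, uniformly in the time level and in $\tau$. In \cite{WY}, this error is estimated with the uniform norm of hyperinterpolation, a Jackson theorem, Sobolev embeddings, and the algebra property of $H^s$. These reduce the problem to a uniform $H^s$ bound on the numerical solutions, for which the reader is referred to a discrete smoothing estimate applied to the iterated scheme. We use none of these results.

\smallskip
\noindent\textbf{Motivation II: The full range of parameters.} Two steps of that argument need attention when the quadrature is inexact. The uniform $H^s$ bound can fail under the stated hypotheses; see Remark \ref{rem:example}. Also, the proof of \cite[Lemma 2.4]{WY} replaces $\sqrt{\eta^2+4\eta}$ by a multiple of the Marcinkiewicz--Zygmund constant $\eta$, and the multiple is unbounded as $\eta\to0$. Our proof avoids both steps and confirms the theorems.

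\subsection{The scheme and the new argument}

Let $\PP_N$ be the space of spherical polynomials of degree at most $N$, and let $\langle\cdot,\cdot\rangle$ be the $L^2$ inner product for the surface measure $\omega_d$. Given points $x_j\in\Sp$ and weights $w_j>0$, put
\[
\langle g,h\rangle_m:=\sum_{j=1}^mw_jg(x_j)h(x_j),\qquad \|g\|_m^2:=\langle g,g\rangle_m.
\]
The hyperinterpolant of $g\in C(\Sp)$ is the polynomial $\LN g\in\PP_N$ determined by
\begin{equation}\label{equ:hyper}
\langle\LN g,\chi\rangle=\langle g,\chi\rangle_m\qquad\forall\chi\in\PP_N.
\end{equation}
The scheme of \cite{WY} generates $u^n\in\PP_N$ by
\begin{equation}\label{equ:scheme}
(I-\tau\nu^2\Delta)u^{n+1}=u^n-\tau\LN f(u^n),\qquad u^0=\LN u_0.
\end{equation}
Of the three conditions that \cite{WY} places on the quadrature rule, we keep only the following one, which is in force throughout.

\begin{assumption}\label{ass:MZ}
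There is $\eta\in[0,1)$ such that
\begin{equation}\label{equ:MZ}
\left|\|\chi\|_m^2-\|\chi\|_{L^2}^2\right|\leq\eta\|\chi\|_{L^2}^2\qquad\forall\chi\in\PP_N.
\end{equation}
\end{assumption}

The theorems of \cite{WY} concern all sufficiently large $N$ in the regime
\begin{equation}\label{equ:regime}
u_0\in H^s(\Sp),\quad s>d-1,\qquad \eta=\tilde cN^{-\varepsilon},\quad \varepsilon>s_0>\tfrac{d-1}{2},
\end{equation}
with $\tilde c\geq0$ fixed. The effective maximum principle asserts that, if $0<\tau\leq1/2$ and $\|u^0\|_\infty\leq1+\alpha_0$ with $0\leq\alpha_0\leq1$, then
\begin{equation}\label{equ:WY}
\|u^n\|_\infty\leq1+\theta^n\alpha_0+\frac{1-\theta^n}{1-\theta}\,\tau C_{\nu,u_0,s,d}\left(\sqrt{1+\eta}\,N^{d-1-s}+\eta N^{s_0+\frac{d-1}{2}-s}+\eta N^{s_0}\right),
\end{equation}
where $\theta=1-2\tau$. The threshold for $N$ is independent of $\tau$, $n$ and $\alpha_0$.

Our idea is to compare the $L^2$ distance from $u^n$ to $\PP_k$ with $k^{-r}+\eta$, for a suitable $r>0$, and to examine the time level and degree at which the ratio is largest. There, diffusion damps the ratio at rate at least $\nu^2k^2$, while the nonlinear term amplifies it at a bounded rate. The maximum is therefore attained at the initial time or at a low degree, and in both cases it is easy to bound. The step from this bound to \eqref{equ:WY} follows Li \cite{Li}.

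\subsection{Outline}

Section \ref{sec:pre} proves four short lemmas on polynomial approximation. Section \ref{sec:theory} completes the proof of the main result. Section \ref{sec:refined}, which is not needed for it, treats energy stability and rougher initial conditions. Section \ref{sec:conclusion} compares our statements with those of \cite{WY}.

\section{Preliminaries}\label{sec:pre}

All functions are real-valued, and $N\geq9$. The letters $C,C_0,C_1$ denote positive constants depending at most on $d$ and on the Sobolev index $s$; the value of $C$ may change from line to line.

\subsection{Spherical harmonics and hyperinterpolation}

We take the following textbook facts for granted; see \cite{AH}. The space $L^2(\Sp)$ has an orthonormal basis of spherical harmonics $Y_{\ell,\mu}$, where $\ell\geq0$ and $1\leq\mu\leq Z(d,\ell)\asymp(1+\ell)^{d-2}$. Those with $\ell\leq k$ span $\PP_k$. They satisfy $-\Delta Y_{\ell,\mu}=\lambda_\ell Y_{\ell,\mu}$ with $\lambda_\ell=\ell(\ell+d-2)\geq\ell^2$, and the addition theorem gives
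\begin{equation}\label{equ:addition}
\sum_{\mu}Y_{\ell,\mu}(x)^2=Z(d,\ell)/|\Sp|\qquad\forall x\in\Sp.
\end{equation}

The kernel $G_k(x,y):=\sum_{\ell\leq k}\sum_\mu Y_{\ell,\mu}(x)Y_{\ell,\mu}(y)$ reproduces $\PP_k$. By \eqref{equ:addition},
\[
D_k:=G_k(x,x)=\|G_k(x,\cdot)\|_{L^2}^2
\]
is independent of $x$, and $D_k\asymp k^{d-1}$ for $k\geq1$. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{equ:Nik}
\|\chi\|_\infty\leq D_k^{1/2}\|\chi\|_{L^2}\qquad\forall\chi\in\PP_k.
\end{equation}
Let $\Pj_k$ be the orthogonal projection onto $\PP_k$. We measure tails by the seminorms
\[
e_k(g):=\|g-\Pj_kg\|_{L^2}=\min_{\chi\in\PP_k}\|g-\chi\|_{L^2}.
\]

Our first lemma sharpens an estimate of \cite{AW} by the standard observation that \eqref{equ:MZ} bounds the spectral norm of a symmetric matrix; see, e.g., \cite[Section 2]{ASV}.

\begin{lemma}\label{lem:hyper}
For $g\in C(\Sp)$ and $\chi\in\PP_N$,
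\[
\|\LN g-\chi\|_{L^2}\leq\sqrt2\,\|g-\chi\|_m+\eta\|\chi\|_{L^2}.
\]
\end{lemma}
\begin{proof}
By \eqref{equ:hyper}, the operator $\LN-I$ is symmetric on $\PP_N$, and by \eqref{equ:MZ} its eigenvalues lie in $[-\eta,\eta]$. Hence $\|\LN\chi-\chi\|_{L^2}\leq\eta\|\chi\|_{L^2}$. The remaining part $\psi:=\LN(g-\chi)$ satisfies $\|\psi\|_{L^2}^2=\langle g-\chi,\psi\rangle_m\leq\sqrt2\,\|g-\chi\|_m\|\psi\|_{L^2}$.
\end{proof}

\subsection{Approximation of the nonlinear term}

We need a polynomial that approximates $u$ about as well as $\Pj_ku$ does, but whose uniform norm is under control. De la Vall\'ee Poussin means have this property. Building them from a product of two kernels is a classical device; cf.\ \cite{FT} for orthogonal polynomial expansions.

\begin{lemma}\label{lem:VP}
For $u\in C(\Sp)$ and $k\geq1$, there is $v\in\PP_{3k}$ with
\[
\|v\|_\infty\leq C\|u\|_\infty\qquad\text{and}\qquad\|u-v\|_{L^2}\leq Ce_k(u).
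\]
\end{lemma}
\begin{proof}
Let $V$ be the integral operator with the symmetric kernel $K(x,y):=G_k(x,y)G_{2k}(x,y)/D_k$. Its range lies in $\PP_{3k}$. If $\chi\in\PP_k$, then $G_{2k}$ reproduces $\chi\,G_k(x,\cdot)$, so $V\chi(x)=\chi(x)G_k(x,x)/D_k=\chi(x)$. The Cauchy--Schwarz inequality gives
\[
\int|K(x,y)|\dw(y)\leq(D_{2k}/D_k)^{1/2}\leq C,\qquad |Vg(x)|^2\leq C\int|K(x,y)|\,g(y)^2\dw(y).
\]
The first bound shows that $V$ has norm at most $C$ on $L^\infty$. Integrating the second in $x$ shows the same on $L^2$. Take $v:=Vu$, and note that $u-v=(I-V)(u-\Pj_ku)$.
\end{proof}

The next lemma takes the place of product estimates in Sobolev spaces.

\begin{lemma}\label{lem:nonlinear}
If $u\in\PP_N$, $\|u\|_\infty\leq3$, and $9\leq k\leq N$, then
\[
e_k(\LN f(u))+\|f(u)-\LN f(u)\|_{L^2}\leq C\left(e_{\lfloor k/9\rfloor}(u)+\eta\right).
\]
\end{lemma}
\begin{proof}
Take $v$ from Lemma \ref{lem:VP} with $\lfloor k/9\rfloor$ in place of $k$. Since $f$ is cubic, $\chi:=f(v)$ belongs to $\PP_k$. Since $|u|,|v|\leq C$, we have $|\chi|\leq C$ and $|f(u)-\chi|\leq C|u-v|$ pointwise. Now $u-v\in\PP_N$, so \eqref{equ:MZ} applies to it and yields
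\[
\|f(u)-\chi\|_{L^2}+\|f(u)-\chi\|_m\leq C\|u-v\|_{L^2}\leq Ce_{\lfloor k/9\rfloor}(u).
\]
By Lemma \ref{lem:hyper}, $\|\LN f(u)-\chi\|_{L^2}\leq C(e_{\lfloor k/9\rfloor}(u)+\eta)$. This bounds the first term of the claim because $\chi\in\PP_k$, and the triangle inequality bounds the second.
\end{proof}

\subsection{Initial data in Sobolev spaces}

The space $H^s(\Sp)$, with norm given by $\|g\|_{H^s}^2:=\sum_{\ell,\mu}(1+\lambda_\ell)^s\langle g,Y_{\ell,\mu}\rangle^2$, is used only for the initial condition. For $s>\frac{d-1}{2}$, set
\begin{equation}\label{equ:rho}
r:=s-\tfrac{d-1}{2},\qquad\rho_k:=k^{-r}+\eta.
\end{equation}

\begin{lemma}\label{lem:initial}
For $u_0\in H^s(\Sp)$ and $1\leq k\leq N$,
\[
e_k(\LN u_0)\leq C\|u_0\|_{H^s}\,\rho_k,\qquad\|\LN u_0-u_0\|_\infty\leq C\|u_0\|_{H^s}N^{\frac{d-1}{2}}\rho_N.
\]
\end{lemma}
\begin{proof}
We may assume $\|u_0\|_{H^s}=1$. By the Cauchy--Schwarz inequality and \eqref{equ:addition}, the expansion of $u_0$ converges uniformly, and
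\[
\|u_0-\Pj_Nu_0\|_\infty\leq C\Big(\sum_{\ell>N}\ell^{d-2-2s}\Big)^{1/2}\leq CN^{-r}.
\]
Taking $\chi=1$ in \eqref{equ:MZ} gives $\sum_jw_j\leq2|\Sp|$, so $\|u_0-\Pj_Nu_0\|_m\leq CN^{-r}$ too. Lemma \ref{lem:hyper} now gives $\|\LN u_0-\Pj_Nu_0\|_{L^2}\leq C\rho_N$. The first claim follows because $e_k(\Pj_Nu_0)\leq k^{-s}\leq\rho_k$ and $\rho_N\leq\rho_k$. The second follows from \eqref{equ:Nik} and the triangle inequality.
\end{proof}

\section{$L^\infty$ stability and effective maximum principle}\label{sec:theory}

Let $u_0\in H^s(\Sp)$ with $s>d-1$, and let $u^n$ be given by \eqref{equ:scheme}. Write
\[
p(x):=x-\tau f(x)=(1+\tau)x-\tau x^3.
\]
All three theorems rest on the following lemma.

\begin{lemma}[One-step estimate]\label{lem:key}
There is $C_0=C_0(d,s)$ such that
\begin{equation}\label{equ:delta}
\delta_N:=C_0\left(1+\|u_0\|_{H^s}+\nu^{-r}\right)N^{\frac{d-1}{2}}\rho_N
\end{equation}
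has the following properties. First, $\|u^0-u_0\|_\infty\leq\delta_N$. Second, for any $\tau>0$ and $n\geq0$, if $\|u^i\|_\infty\leq3$ for $0\leq i\leq n$, then
\begin{equation}\label{equ:onestep}
\|u^{n+1}\|_\infty\leq\|p(u^n)\|_\infty+\tau\delta_N.
\end{equation}
\end{lemma}
\begin{proof}
The first property is contained in Lemma \ref{lem:initial}. We prove the second in two steps.

Step 1: A maximum in time and degree. Define
\[
B:=\max_{0\leq i\leq n}\ \max_{1\leq k\leq N}\frac{e_k(u^i)}{\rho_k}.
\]
For $k\geq9$ we have $\rho_{\lfloor k/9\rfloor}\leq18^r\rho_k$ and $\eta\leq\rho_k$. Thus Lemma \ref{lem:nonlinear} gives, for $0\leq i\leq n$ and $9\leq k\leq N$,
\begin{equation}\label{equ:forcing}
e_k(\LN f(u^i))+\|f(u^i)-\LN f(u^i)\|_{L^2}\leq C_1(B+1)\rho_k.
\end{equation}
We claim that
\begin{equation}\label{equ:B}
B\leq C\left(1+\|u_0\|_{H^s}+\nu^{-r}\right).
\end{equation}
Let the maximum be attained at $(i,k)$. Then
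\begin{equation}\label{equ:trivial}
B\leq k^r\|u^i\|_{L^2}\leq Ck^r.
\end{equation}
This settles the case $k<9$, and Lemma \ref{lem:initial} settles the case $i=0$. We may therefore assume $k\geq9$, $i\geq1$ and $B\geq1$. The operator $I-\tau\nu^2\Delta$ multiplies each harmonic of degree above $k$ by at least $1+\tau\nu^2k^2$, so \eqref{equ:scheme} implies
\[
(1+\tau\nu^2k^2)\,e_k(u^i)\leq e_k(u^{i-1})+\tau e_k(\LN f(u^{i-1})).
\]
Dividing by $\rho_k$ and using \eqref{equ:forcing}, we obtain
\[
(1+\tau\nu^2k^2)B\leq B+2\tau C_1B,\qquad\text{that is,}\qquad\nu^2k^2\leq2C_1.
\]
Now \eqref{equ:trivial} gives $B\leq C\nu^{-r}$, which proves \eqref{equ:B}.

Step 2: A maximum in space. The residual $R:=f(u^n)-\LN f(u^n)$ lies in $\PP_{3N}$. By \eqref{equ:Nik}, by \eqref{equ:forcing} with $k=N$, and by \eqref{equ:B}, we have $\|R\|_\infty\leq\delta_N$ for a suitable $C_0$. The scheme reads
\[
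u^{n+1}-\tau\nu^2\Delta u^{n+1}=p(u^n)+\tau R.
\]
Evaluate this identity at a maximum point of $u^{n+1}$, where $\Delta u^{n+1}\leq0$, and at a minimum point, where $\Delta u^{n+1}\geq0$. This gives \eqref{equ:onestep}.
\end{proof}

\begin{remark}\label{rem:regime}
By \eqref{equ:rho},
\begin{equation}\label{equ:rate}
\delta_N=C_{\nu,u_0,s,d}\left(N^{d-1-s}+\eta N^{\frac{d-1}{2}}\right).
\end{equation}
This quantity does not involve $\tau$ or $n$, and it tends to zero in the regime \eqref{equ:regime}. Each smallness condition on $\delta_N$ below therefore holds for all sufficiently large $N$, which is how the theorems are phrased in \cite{WY}.
\end{remark}

What remains is to bound the cubic $p$. The properties we need appear in \cite{Li}; we include the computations.

\subsection{The case of $0<\tau\leq1/2$}

Here $\theta:=1-2\tau\in[0,1)$. If $0\leq\alpha\leq1$ and $-3\leq z\leq\alpha$, then
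\[
p(1+z)=1+\theta z-\tau z^2(3+z)\leq1+\theta\alpha.
\]
Since $p$ is odd, it follows that
\begin{equation}\label{equ:psmall}
|p(x)|\leq1+\theta\alpha\qquad\text{for }|x|\leq1+\alpha,\quad0\leq\alpha\leq1.
\end{equation}

\begin{theorem}[$L^\infty$ stability for $0<\tau\leq1/2$]\label{thm:stab1}
Let $0<\tau\leq1/2$ and $\|u_0\|_\infty\leq1$. If $\delta_N\leq\alpha_0\leq1$, then
\[
\sup_{n\geq0}\|u^n\|_\infty\leq1+\alpha_0.
\]
\end{theorem}
\begin{proof}
Lemma \ref{lem:key} gives the bound for $u^0$. If it holds for $u^0,\dots,u^n$, then \eqref{equ:onestep} and \eqref{equ:psmall} give $\|u^{n+1}\|_\infty\leq1+(\theta+\tau)\alpha_0\leq1+\alpha_0$.
\end{proof}

\begin{theorem}[Effective maximum principle for $0<\tau\leq1/2$]\label{thm:emp}
Let $0<\tau\leq1/2$ and $\|u^0\|_\infty\leq1+\alpha_0$, where $0\leq\alpha_0\leq1$. If $\delta_N\leq2$, then
\begin{equation}\label{equ:emp}
\|u^n\|_\infty\leq1+\theta^n\alpha_0+\frac{1-\theta^n}{1-\theta}\,\tau\delta_N,\qquad n\geq1.
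\end{equation}
\end{theorem}
\begin{proof}
Define $\alpha_{n+1}:=\theta\alpha_n+\tau\delta_N=\theta\alpha_n+(1-\theta)\delta_N/2$. By convexity, every $\alpha_n$ lies in $[0,1]$. Induction with \eqref{equ:onestep} and \eqref{equ:psmall} gives $\|u^n\|_\infty\leq1+\alpha_n\leq2$ for all $n$. Solving the recursion gives \eqref{equ:emp}.
\end{proof}

By \eqref{equ:rate}, the bound \eqref{equ:emp} implies \eqref{equ:WY}, even with $s_0=\frac{d-1}{2}$. It also yields the two limiting statements of \cite[Theorem 3.2]{WY}: $\limsup_{n\to\infty}\|u^n\|_\infty\leq1+\delta_N/2$ and, in the regime \eqref{equ:regime}, $\limsup_{N\to\infty}\|u^n\|_\infty\leq1+\theta^n\alpha_0$.

\begin{remark}\label{rem:example}
The term $\eta$ in $\rho_k$ leaves room for high-degree quadrature errors, which an $H^s$ bound cannot accommodate. Take a positive rule $\{(x_j,\bar w_j)\}$ that is exact on $\PP_{2N}$, and a spherical harmonic $\phi$ of degree $N$ with $\|\phi\|_\infty=1$. Set $w_j:=\bar w_j(1+\eta\phi(x_j))$ with $\eta=N^{-\varepsilon}$. These rules are positive, satisfy \eqref{equ:MZ}, integrate constants exactly, and converge for continuous integrands as $N\to\infty$. For $u_0=1$ we get $u^0=1+\eta\phi$, so \eqref{equ:Nik} gives
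\[
\|u^0\|_{H^s}\geq N^{s-\varepsilon}D_N^{-1/2}\to\infty\qquad\text{if }s>\varepsilon+\tfrac{d-1}{2}.
\]
Such $s$ are allowed in \eqref{equ:regime}. For fixed $N$ we have $u^1\to u^0$ as $\tau\to0$, so $\|u^1\|_{H^s}$ has no bound independent of $N$ and $\tau$ either.
\end{remark}

\subsection{The case of $1/2<\tau<2$}

For $1/2\leq\tau<2$, put
\[
a(\tau):=\max_{x\geq0}p(x)=\frac23\cdot\frac{(1+\tau)^{3/2}}{\sqrt{3\tau}},\qquad b(\tau):=\sqrt{\frac{2+\tau}{\tau}}.
\]
We have $1\leq a<b\leq\sqrt5$, because $p(1)=1$ and $b^2-a^2=(2-\tau)(2\tau+5)^2/(27\tau)$. For $a<M<b$, define
\[
\gamma(\tau,M):=\min\left\{M-a,\ \tau M(b^2-M^2)\right\}>0.
\]

\begin{theorem}[$L^\infty$ stability for $1/2<\tau<2$]\label{thm:stab2}
Let $1/2<\tau<2$, $a(\tau)<M<b(\tau)$, and $\|u^0\|_\infty\leq M$. If $2\delta_N\leq\gamma(\tau,M)$, then
\[
\sup_{n\geq0}\|u^n\|_\infty\leq M.
\]
For $M=M_0:=(a+b)/2$ and $\tau\leq2-\epsilon_0$ with $0<\epsilon_0\leq1$, the number $\gamma(\tau,M_0)$ has a positive lower bound depending only on $\epsilon_0$.
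\end{theorem}
\begin{proof}
The function $p$ is concave on $[0,M]$, so $\min\{0,p(M)\}\leq p\leq a$ there. Since $p$ is odd and $-p(M)=M-\tau M(b^2-M^2)$, we have $|p|\leq M-\gamma$ on $[-M,M]$. As $M<3$ and $\tau\delta_N\leq\gamma$, the bound follows from \eqref{equ:onestep} by induction. Finally, $\gamma(\tau,M_0)$ is a positive continuous function of $\tau$ on the compact interval $[1/2,2-\epsilon_0]$.
\end{proof}

Together with Remark \ref{rem:regime}, this completes the proof of \cite[Theorems 3.1--3.3]{WY}.

\section{Refined results}\label{sec:refined}

\subsection{Energy stability}

We keep the setting of Section \ref{sec:theory}. The energy estimate of \cite{Li,WY} needs no exactness if the quadrature rule is applied to the potential alone. For $u\in\PP_N$, let
\[
\mathcal{E}_m(u):=\frac{\nu^2}{2}\|\nabla u\|_{L^2}^2+\sum_{j=1}^mw_jF(u(x_j)).
\]
If the rule is exact on $\PP_{2N}$, then we may take $\eta=0$, and $\mathcal{E}_m$ is the discrete energy of \cite{WY}, because $|\nabla u|^2=\frac12\Delta(u^2)-u\Delta u\in\PP_{2N}$. If it is exact on $\PP_{4N}$, then $\mathcal{E}_m(u)$ is the continuous energy $\int(\frac{\nu^2}{2}|\nabla u|^2+F(u))\dw$.

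\begin{lemma}[Energy estimate]\label{lem:energy}
Suppose that $\|u^n\|_\infty,\|u^{n+1}\|_\infty\leq M$, where $M\geq1$ and
\begin{equation}\label{equ:energycond}
(1+\eta)(3M^2-1)\leq2/\tau.
\end{equation}
Then $\mathcal{E}_m(u^{n+1})\leq\mathcal{E}_m(u^n)$.
\end{lemma}
\begin{proof}
Test \eqref{equ:scheme} with $z:=u^{n+1}-u^n\in\PP_N$. By \eqref{equ:hyper},
\[
\frac1\tau\|z\|_{L^2}^2+\langle f(u^n),z\rangle_m=-\nu^2\langle\nabla u^{n+1},\nabla z\rangle\leq\frac{\nu^2}{2}\left(\|\nabla u^n\|_{L^2}^2-\|\nabla u^{n+1}\|_{L^2}^2\right).
\]
Taylor's formula gives $F(u^{n+1})-F(u^n)\leq f(u^n)z+\frac12(3M^2-1)z^2$ pointwise. Therefore
\[
\mathcal{E}_m(u^{n+1})-\mathcal{E}_m(u^n)\leq\frac{3M^2-1}{2}\|z\|_m^2-\frac1\tau\|z\|_{L^2}^2,
\]
which is nonpositive by \eqref{equ:MZ} and \eqref{equ:energycond}.
\end{proof}

\begin{theorem}[Energy stability]\label{thm:energy}
The sequence $\mathcal{E}_m(u^n)$ is nonincreasing in each of the following cases:
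\begin{enumerate}
\item[\rm(i)] $0<\tau\leq1/2$, $\|u_0\|_\infty\leq1$, $\delta_N\leq1/4$, and $\eta\leq1/12$;
\item[\rm(ii)] $1/2<\tau<2$, $M>a(\tau)$ satisfies \eqref{equ:energycond}, $\|u^0\|_\infty\leq M$, and $2\delta_N\leq\gamma(\tau,M)$.
\end{enumerate}
\end{theorem}
\begin{proof}
In case (i), Theorem \ref{thm:stab1} bounds all iterates by $M=5/4$, and \eqref{equ:energycond} holds because $\frac{13}{12}\cdot\frac{59}{16}<4$. In case (ii), \eqref{equ:energycond} implies $3M^2\leq b^2$, so Theorem \ref{thm:stab2} bounds all iterates by $M$. In both cases, apply Lemma \ref{lem:energy}.
\end{proof}

For $\eta=0$, a number $M>a(\tau)$ satisfying \eqref{equ:energycond} exists exactly when $4(1+\tau)^3<9(2+\tau)$, that is, when $\tau<\tau_1\approx0.86$. The bound $M_1$ of \cite[Theorem 4.2]{WY} is such a number by its definition. Hence Theorem \ref{thm:energy} contains \cite[Theorems 4.1 and 4.2]{WY}.

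\begin{remark}
The mixed scheme of \cite{WY} computes $u^0$ with a second quadrature rule. That rule enters our proofs only through Lemma \ref{lem:initial}. All results thus hold for the mixed scheme, provided that $\rho_k$ is defined with the larger of the two Marcinkiewicz--Zygmund constants.
\end{remark}

\subsection{Less regular initial data}

The loss of $\frac{d-1}{2}$ in \eqref{equ:rho} comes only from bounding $\|\cdot\|_m$ by the uniform norm in Lemma \ref{lem:initial}. It is removed by a dyadic argument of the kind used in \cite{HS,LW}.

\begin{corollary}\label{cor:rough}
Lemma \ref{lem:key} and Theorems \ref{thm:stab1}--\ref{thm:stab2} and \ref{thm:energy} hold for every $s>\frac{d-1}{2}$, with
\[
\delta_N=C_0\left(1+\|u_0\|_{H^s}+\nu^{-s}\right)N^{\frac{d-1}{2}}\left(N^{-s}+\eta\right).
\]
\end{corollary}
\begin{proof}
The proofs of these results use only that $r>0$ and that Lemma \ref{lem:initial} holds. It therefore suffices to prove that lemma with $r=s$. Let $\chi\in\PP_k$ with $k\geq N$. Applying \eqref{equ:Nik} to $\chi\,G_N(x_j,\cdot)\in\PP_{2k}$ at the point $x_j$ gives
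\[
D_N^2\,\chi(x_j)^2\leq D_{2k}\int\chi(y)^2G_N(x_j,y)^2\dw(y).
\]
By \eqref{equ:MZ}, $\sum_jw_jG_N(x_j,y)^2\leq2D_N$. Summing with the weights $w_j$, we find
\[
\|\chi\|_m\leq C(k/N)^{\frac{d-1}{2}}\|\chi\|_{L^2}.
\]
Let $\|u_0\|_{H^s}=1$. Apply this bound and \eqref{equ:Nik} to the blocks $(\Pj_{2^{i+1}N}-\Pj_{2^iN})u_0$, $i\geq0$, whose $L^2$ norms are at most $(2^iN)^{-s}$. Summing the two geometric series gives
\[
\|u_0-\Pj_Nu_0\|_m\leq CN^{-s},\qquad\|u_0-\Pj_Nu_0\|_\infty\leq CN^{\frac{d-1}{2}-s}.
\]
The rest of the proof of Lemma \ref{lem:initial} now goes through with $r=s$.
\end{proof}

For $\eta=0$, this is the order in $N$ obtained by Li \cite[Theorem 1.4]{Li} for the Fourier Galerkin scheme on tori of dimension at most three.

\section{Conclusions and discussions}\label{sec:conclusion}

The stability theory of the scheme \eqref{equ:scheme} follows from the one-step estimate \eqref{equ:onestep}, which in turn follows from two maximum arguments: one in time and degree, and one in space. Table \ref{tab:map} shows where each theorem of \cite{WY} is recovered. Corollary \ref{cor:rough} extends all of them from $s>d-1$ to $s>\frac{d-1}{2}$, the full range in which functions in $H^s(\Sp)$ can be sampled at points.

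\begin{table}[htbp]
\centering\footnotesize
\caption{Correspondence with the results of Wu and Yuan}\label{tab:map}
\medskip
\begin{tabular}{|l|l|l|l|}
\hline
Result & In \cite{WY} & Here & Additional information\\\hline
$L^\infty$ stability, $\tau\leq1/2$ & Theorem 3.1 & Theorem \ref{thm:stab1} & explicit dependence on $\nu$ and $u_0$\\\hline
Effective maximum principle & Theorem 3.2 & Theorem \ref{thm:emp} & endpoint $s_0=(d-1)/2$\\\hline
$L^\infty$ stability, $1/2<\tau<2$ & Theorem 3.3 & Theorem \ref{thm:stab2} & explicit margin $\gamma$\\\hline
Energy stability & Theorems 4.1, 4.2 & Theorem \ref{thm:energy} & no exactness needed for $\mathcal{E}_m$\\\hline
\end{tabular}
\end{table}

Step 1 of Lemma \ref{lem:key} uses nothing about $f$ except that it is a polynomial. For a nonlinearity of degree $q$, one replaces $9$ by $3q$ and lets the constants depend on $f$. We have not determined whether the factor $N^{(d-1)/2}$ that multiplies $\eta$ in \eqref{equ:rate} can be reduced.

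\end{document}
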